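# Limits of Polynomial Certification: Lyapunov Degree Lower Bounds for Equilibrium Learning in Bayesian Bertrand Competition

Claude

*Autonomous unpublished manuscript*

## Abstract

Höhener and Bichler (2026) propose polynomial Lyapunov functions as certificates for equilibrium learning in Bayesian Bertrand competition with Beta$(1,\ell)$ costs and demand $(1-p)^s$. Strategies consist of $m$ linear segments with slopes at least $\delta$. Their sum-of-squares search is solver-feasible in all 243 systems tested, usually at degree two.

We prove lower bounds for this approach. Under Burg or entropic learning, every polynomial Lyapunov function has degree greater than $m/2$ once $\delta$ is below a threshold depending on the game and on $m$. For these geometries, $m\ge4$, a fixed normalization, and sufficiently small $\delta$, the proposed semidefinite program is infeasible at all degrees simultaneously.

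For quadratic functions the obstruction is explicit. If $\delta\le1/250$, $s\le2$, and $m\ge2$, no quadratic satisfies the required positivity, decrease, and boundary conditions under Burg or entropic learning, for any number of firms and any $\ell$. At $\delta=1/250$ the same holds for Euclidean learning in the uniform-cost duopoly with $s=0$ and $m\in\{4,5\}$. Consequently, 125 of the 243 reported candidates, and all three reported five-segment probes, cannot be made exact at their reported degree. The results limit certificates and do not show that learning diverges.

## 1 Introduction

Gradient methods compute equilibria of many auction and pricing games even though these games violate the Minty condition, the usual basis for a convergence proof. Höhener and Bichler (2026), henceforth HB, respond by searching for a Lyapunov function directly. They represent a common pricing function by $m$ slopes and encode positivity, decrease, and compatibility with the boundary in a sum-of-squares (SOS) program.

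Their numerical results are uniformly favorable. For $m\le4$ and minimum slope $\delta=1/250$, the solver reports feasibility in all 243 systems, and 205 of the returned candidates are quadratic. Three probes with $m=5$ are quadratic as well. This suggests that a small fixed degree might suffice at every resolution. HB do not claim this. They distinguish solver output from exact certificates, and they leave open both the minimum degree and the role of the learning geometry in determining it.

We show that no degree works uniformly in $m$ and $\delta$ for Burg or entropic learning. The reason is pooling. A nearly flat segment assigns almost the same price to an interval of costs. It creates a very large incentive to undercut if the average margin on that interval is positive, and to raise the price if the margin is negative. Two adjacent flat segments can share a price and have margins of opposite signs. The flatter one then determines the direction of motion.

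The Burg and entropic metrics slow the flat slopes relative to the others, so these two directions become exactly opposite in the limit. A Lyapunov function must be constant along them. Imposing this at every pair of adjacent segments forces a high degree.

### 1.1 Contributions

There are four main results.

1. **A linear degree bound.** Under Burg or entropic learning with sufficiently small $\delta$, every nonconstant polynomial that is nonincreasing along the dynamics has degree greater than $m/2$ (Theorem 1). No basis, SOS representation, or boundary condition is assumed.

2. **Infeasibility at all degrees.** Fix the normalization constant of the HB program. For sufficiently small $\delta$, no choice of degrees makes the program feasible. This holds from $m=4$ for Burg and entropic learning, and for sufficiently large $m$ for Euclidean learning (Theorem 2).

3. **No Burg or entropic quadratic certificates at the experimental bound.** For $\delta\le1/250$, $s\le2$, and $m\ge2$, no quadratic satisfies the Lyapunov conditions of HB in either geometry (Theorem 3). This covers all 124 quadratic candidates reported for these geometries in the main design.

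4. **Failure of Euclidean quadratic certificates.** In every game of the family, these certificates fail beyond an explicit resolution when $\delta$ is sufficiently small. In the uniform-cost duopoly with $s=0$, they fail at $\delta=1/250$ for $m=4$ and $m=5$ (Theorem 4).

After related work in Section 2 and the model in Section 3, we treat general polynomials in Section 4 and quadratics in Section 5. Section 6 states what remains open. Two elementary computations are given in the supplement.

## 2 Related Work

**Learning in auctions and pricing games.** Bichler et al. (2023) establish failures of monotonicity and of the Minty condition in auction games. HB extend the Minty failure to Bertrand competition and introduce the certification problem studied here. Their boundary condition follows Souaiby et al. (2020). A Minty violation excludes one Lyapunov candidate, the Bregman divergence to equilibrium. Our results exclude whole classes of candidates.

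Bichler, Hierhager, and Höhener (2026) subsequently prove global convergence for a class of pricing games, with the sup-norm error as Lyapunov functional. Their dynamics update the price of each type pointwise and differ from the slope dynamics considered here. Ahunbay et al. (2026) use cubic potentials for first-price auctions with complete information. We know of no earlier degree lower bound for the dynamics of HB.

**Degrees of Lyapunov functions.** Sufficiently smooth exponentially stable systems have polynomial Lyapunov functions on bounded regions (Peet, 2009). The required degree is unbounded over switched linear systems (Mason et al., 2006; Ahmadi and Jungers, 2015) and over stable homogeneous polynomial systems (Ahmadi and Parrilo, 2013). Zhao et al. (2026) obtain exponential lower bounds for specially constructed vector fields, using trajectories that connect two curves in opposite directions. These worst-case results give no bound for a prescribed learning dynamic.

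We borrow from Mason et al. the device of normalizing polynomials of bounded degree and passing to a limit. The analysis of the limit, through the poles of the game gradient, is specific to the present problem.

**Numerical and exact feasibility.** Floating-point solvers are known to return misleading answers to SOS programs (Lasserre and Magron, 2018; Kocvara, 2026). Devadze et al. (2020) develop exact verification of Lyapunov certificates. Our infeasibility proofs use no solver.

## 3 Bayesian Bertrand Model

### 3.1 Environment and parametrization

There are $n\ge2$ firms with independent Beta$(1,\ell)$ costs, where $\ell\in\mathbb N$. The lowest price $p$ serves demand $(1-p)^s$, where $s\in\mathbb N_0$. Put
$$
a=\ell(n-1),\qquad \nu=\ell n,\qquad \alpha=a+s,\qquad r=\frac{\alpha}{\alpha+1}.
$$
Then $\nu/2\le a\le\nu-1$ and $1/2\le r<1$.

We describe the common pricing function $\beta$ by $y(u)=1-\beta(1-u)$. The function $y$ is continuous, satisfies $y(0)=0$, and has slope $x_i$ on $J_i=((i-1)/m,i/m)$. This reverses the numbering of the slopes in HB, which affects none of their conditions. For $0<\delta<r$, the feasible set and its limiting interior are
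$$
\mathcal X_\delta=\Big\{x:\ x_i\ge\delta,\ \sum_i x_i\le m\Big\},\qquad
\mathcal X^\circ=\Big\{x:\ x_i>0,\ \sum_i x_i<m\Big\}.
$$
The symmetric equilibrium is the interior point $x^*=r\mathbf 1$ (HB, Proposition 3.1).

### 3.2 The projected game gradient

Define
$$
g(u)=u^{\nu-2}\left[\frac{a\,y^s(u-y)}{y'}+s\,u\,y^{s-1}(u-y)-u\,y^s\right],
\qquad T(u)=\int_u^1 g, \tag{1}
$$
where the middle term is absent if $s=0$. Substituting $u=1-c$ in Proposition 3.3 of HB shows that the game gradient is $\ell/m$ times the vector
$$
v_i(x)=m\int_{J_i}T(u)\,du=\int_{J_i}(mu-i+1)\,g(u)\,du+\int_{i/m}^1 g(u)\,du. \tag{2}
$$
We drop the positive factor $\ell/m$. Note that $v$ does not depend on $\delta$.

### 3.3 Learning geometries and certificates

The values $q=0,1,2$ denote Burg, entropic, and Euclidean learning. In the interior of $\mathcal X_\delta$ the dynamics are $\dot x_i=x_i^{2-q}v_i(x)$, and on the boundary they are projected. We write
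$$
\dot L(x)=\sum_i x_i^{2-q}\,v_i(x)\,\partial_iL(x).
$$

**Definition 3.1 (Certificate).** A *certificate* is a $C^1$ function $L$ on $\mathcal X_\delta$ with the following properties.

- **(L1)** $L(x^*)=0$, and $L>0$ elsewhere.
- **(L2)** $\dot L\le0$ on $\mathcal X_\delta$.
- **(L3)** $\partial_iL\le0$ where $x_i=\delta$, and $\sum_i x_i^{2-q}\partial_iL\ge0$ where $\sum_i x_i=m$.

This is Definition 5.2 of HB with strict decrease weakened to (L2). Every $C^1$ function that is nonincreasing along the projected dynamics satisfies (L2), whether or not it satisfies (L3).

The SOS program of HB (Problem 5.1) fixes $\tau>0$ and an even degree $d$, and searches over
$$
L(x)=\Phi^\top M\,\Phi,\qquad
\Phi=\big((x_i-r)^k\big)_{1\le i\le m,\ 1\le k\le d/2},\qquad
\tau E\preceq M\preceq I. \tag{3}
$$
Here $E$ projects onto the entries with $k=1$. Every exact solution of the program is a certificate of the form (3), regardless of the multiplier degrees and of the nonnegative decrease rate requested. The experiments use $\delta=1/250$ and $\tau=10^{-4}$.

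## 4 Lower Bounds for Polynomial Lyapunov Functions

We first study functions with $\dot L\le0$ in the limit $\delta=0$. We then return to positive $\delta$ by compactness.

### 4.1 Flat segments

For $2\le j\le m$, define $V_j=\sum_{i<j}x_i^{2-q}\partial_i$ and
$$
A_j(z)=az^s\int_{J_j}u^{\nu-2}(u-z)\,du,\qquad
B_j(z)=az^s\int_{J_j}(mu-j+1)\,u^{\nu-2}(u-z)\,du.
$$
For $z>0$, these have the signs of $z_j-z$ and $z_j'-z$, respectively, where $z_j,z_j'\in J_j$ are the corresponding weighted means of $u$. For $0<z\le(j-1)/m$ we have $0<B_j(z)<A_j(z)$.

Below, $Q=(-\varepsilon,R)^m$ is a cube with $\varepsilon>0$ and $0<R\le\infty$.

**Lemma 4.1 (One flat segment).** *Let $j\ge2$ and $z=(x_1+\dots+x_{j-1})/m$. As $x_j\downarrow0$ with the other slopes fixed and positive,*
$$
x_jv_i\to A_j(z)\quad(i<j),\qquad x_jv_j\to B_j(z),\qquad x_jv_i\to0\quad(i>j). \tag{4}
$$
*Suppose that $L\in C^1(Q)$ and $\dot L\le0$ on $Q\cap\mathcal X^\circ$. Then at every $x\in Q$ with $x\ge0$, $\sum_i x_i<m$, and $x_j=0$,*
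$$
A_j(z)\,V_jL\le0\qquad\text{if }q\in\{0,1\}, \tag{5}
$$
$$
A_j(z)\,V_jL+B_j(z)\,\partial_jL\le0\qquad\text{if }q=2. \tag{6}
$$

*Proof.* As $x_j\downarrow0$, the function $y$ converges uniformly to $z$ on $J_j$. The only unbounded term in (1) is the term containing $1/y'=1/x_j$ on $J_j$. Thus (2) gives (4).

Multiply $\dot L\le0$ by $x_j$ and take the limit. For $q<2$, the $j$th summand vanishes because it carries the factor $x_j^{2-q}$. This proves (5) and (6) when the other slopes are positive. The remaining points follow by continuity. ∎

The disappearance of $\partial_jL$ from (5) is what separates the Burg and entropic geometries from the Euclidean one.

**Lemma 4.2 (Two adjacent flat segments).** *Let $q\in\{0,1\}$, $2\le j\le m-1$, and $(j-1)R\ge j$. If $L$ is real analytic on $Q$ and $\dot L\le0$ on $Q\cap\mathcal X^\circ$, then the restriction of $L$ to $Q\cap\{x_j=x_{j+1}=0\}$ does not depend on $x_1,\dots,x_{j-1}$.*

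*Proof.* On this slice, $V_{j+1}L=V_jL$, and the indices $j$ and $j+1$ give the same value of $z$. Consider the points of the slice whose other coordinates are positive and which satisfy $\sum_i x_i<m$ and $z_j<z<j/m$. They form a nonempty relatively open set, since $(j-1)R\ge j$ and $j<m$.

On this set $A_j(z)<0<A_{j+1}(z)$. The two inequalities (5) therefore give $V_jL=0$. By analyticity, $V_jL=0$ on the whole slice.

Hence $L$ is constant along the flow $\dot x_i=-x_i^{2-q}$, $i<j$, with the other coordinates fixed. From positive initial values this flow stays in $Q$ and converges to $x_1=\dots=x_{j-1}=0$. This proves the claim for positive $x_1,\dots,x_{j-1}$, and analyticity extends it to the slice. ∎

A normalized limit of positive definite functions need not be positive definite. The next lemma shows that it must still depend on the first slope.

**Lemma 4.3 (Dependence on the first slope).** *Let $q\in\{0,1\}$ and $m\ge2$. A polynomial $L$ with $\partial_1L\equiv0$ and $\dot L\le0$ on $\mathcal X^\circ$ is constant.*

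*Proof.* Suppose otherwise, and normalize $L(0)=0$. Write
$$
L=x_m^kP+x_m^{k+1}P_1+\cdots,\qquad P\ne0,
$$
where the coefficients are polynomials in $w=(x_2,\dots,x_{m-1})$. They are constants if $m=2$.

Choose $z_+,z_-\in(0,1)$ such that $A_m$ and $B_m$ are both positive at $z_+$ and both negative at $z_-$. For small $w>0$, either value of $z$ is attained by taking $x_1=mz-\sum_i w_i$, and this choice does not affect $L$. Letting $x_m\downarrow0$ in $x_m^{1-k}\dot L\le0$ and using (4) gives
$$
A_m(z_\pm)\,V_mP+qk\,B_m(z_\pm)\,P\le0\qquad\text{for all small }w>0. \tag{7}
$$

*Entropic case.* Let $\widetilde P$ be the lowest nonzero homogeneous part of $P$, and let $e$ be its degree. Then $e+k>0$, because $L(0)=0$. Scaling $w$ to zero in (7) and applying Euler's identity gives
$$
\big(eA_m(z_\pm)+kB_m(z_\pm)\big)\widetilde P(w)\le0\qquad\text{for all }w>0.
$$
The first factor takes both signs. Hence $\widetilde P=0$, a contradiction.

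*Burg case.* Now (7) gives $V_mP\equiv0$. By the flow argument of Lemma 4.2, $P$ is a nonzero constant, and so $k\ge1$. Letting $x_m\downarrow0$ in $x_m^{-k}\dot L\le0$ gives
$$
A_m(z_\pm)\,V_mP_1+kB_m(z_\pm)\,P\le0.
$$
The first term vanishes as $w\to0$. The second takes both signs, a contradiction. ∎

### 4.2 The degree bound

**Theorem 1 (Linear degree bound).** *Fix $(n,\ell,s)$, $m\ge2$, and $q\in\{0,1\}$.*

*(i) There is $\delta_0>0$ such that, for $\delta<\delta_0$, every nonconstant polynomial satisfying (L2) has degree greater than $m/2$.*

*(ii) For every $d$ there is $\delta_0(d)>0$ such that, for $\delta<\delta_0(d)$, every nonconstant polynomial of degree at most $d$ satisfying (L2) has a monomial in at least $m/2$ distinct variables.*

*Proof.* First let $L$ be a nonconstant polynomial with $\dot L\le0$ on all of $\mathcal X^\circ$. By Lemma 4.3, some monomial of $L$ contains $x_1$. By Lemma 4.2 with $R=\infty$, every such monomial contains $x_j$ or $x_{j+1}$ for each $2\le j\le m-1$. The disjoint pairs $\{2,3\},\{4,5\},\dots$ show that it contains at least
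$$
1+\lfloor(m-1)/2\rfloor=\lceil m/2\rceil
$$
distinct variables.

It remains to exclude $\deg L=m/2$ for even $m$. In that case the disjoint pairs $\{3,4\},\dots,\{m-1,m\}$ exhaust the degree of every monomial containing $x_1$. Thus $\partial_1L$ depends on neither $x_1$ nor $x_2$. Apply (5) with $j=2$ and small positive $x_3,\dots,x_m$. Varying $x_1$ gives $A_2$ both signs, so $\partial_1L\equiv0$. This contradicts Lemma 4.3.

Now consider either of the two excluded classes of polynomials. Each is a finite-dimensional vector space containing the constants. Suppose it contains nonconstant $L_k$ satisfying (L2) on $\mathcal X_{\delta_k}$, with $\delta_k\to0$. Scale $L_k-L_k(0)$ to norm one and pass to a convergent subsequence. The limit is nonconstant and lies in the same class. It satisfies $\dot L\le0$ on $\mathcal X^\circ$, because each point of $\mathcal X^\circ$ belongs to $\mathcal X_{\delta_k}$ for large $k$. This contradicts the first part of the proof. ∎

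*Remark 4.1 (Size of a dense relaxation).* In the full monomial basis, a Gram matrix for a polynomial of degree greater than $m/2$ has order $\binom{m+k}{k}$ for some $k\ge m/4$. This is at least $(1+m/k)^k\ge5^{m/4}$. In the regime of Theorem 1, dense SOS certification therefore requires matrices of exponential size.

### 4.3 Infeasibility of the SOS certification problem

Each monomial in (3) involves at most two slopes. Combined with the normalization of $M$, this restriction cannot be overcome by raising the degree.

**Theorem 2 (Infeasibility at all degrees).** *Fix $(n,\ell,s)$, $\tau>0$, and $m$. Assume either that $q\in\{0,1\}$ and $m\ge4$, or that $q=2$ and $m>C_\alpha/\tau^2$, where $C_\alpha$ depends only on $\alpha$. Then there is $\delta_1>0$ such that, for $\delta<\delta_1$, no function of the form (3), of any degree, satisfies (L2).*

*Proof.* Suppose that such functions $L_k$ exist for a sequence $\delta_k\to0$. For complex $x$ with all $|x_i-r|<1$, the bounds $0\preceq M\preceq I$ give
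$$
|L_k(x)|\le\sum_i\frac{|x_i-r|^2}{1-|x_i-r|^2},
$$
independently of the degree. By Montel's theorem, a subsequence converges locally uniformly on this polydisc, together with all derivatives. The limit $L$ is real analytic on $Q=(r-1,r+1)^m$ and satisfies
$$
L(x^*)=0,\qquad L(x)\ge\tau\|x-x^*\|^2\ \text{ on }Q,\qquad \dot L\le0\ \text{ on }Q\cap\mathcal X^\circ. \tag{8}
$$

*Burg and entropic cases.* The derivative $\partial_1\partial_2L$ depends only on $(x_1,x_2)$, since this holds for each $L_k$. Lemma 4.2 applies with $j=3$, because $2(r+1)\ge3$. It shows that $\partial_1\partial_2L$ vanishes when $x_3=x_4=0$, and hence everywhere.

For $r\le t\le1$ we have $t/m<z_2$. Inequality (5) with $j=2$ therefore yields
$$
\partial_1L(t,r,\dots,r)=\partial_1L(t,0,r,\dots,r)\le0.
$$
Thus $L(1,r,\dots,r)\le0$, contradicting (8).

*Euclidean case.* Put $\Gamma^2=\sum_{k\ge1}k^2r^{2k-2}$. For $x\in[0,1]^m$ and a direction $h\in[0,1]^m$, a function of the form (3) has directional derivative $2\Phi^\top M\,\partial_h\Phi$. In each of $\Phi$ and $\partial_h\Phi$, the entries belonging to one coordinate have Euclidean norm at most $\Gamma$. Changing only $x_m$ and $h_m$ therefore changes the derivative by at most $8\Gamma^2\sqrt m$. This bound passes to $L$.

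For $r\le t\le1$, inequality (6) gives $\partial_hL\le0$ at $(t,\dots,t,0)$ with $h=(1,\dots,1,B_m/A_m)$. Hence $\frac{d}{dt}L(t\mathbf 1)\le8\Gamma^2\sqrt m$. Integration and (8) give
$$
\tau m(1-r)^2\le L(\mathbf 1)\le8\Gamma^2\sqrt m\,(1-r).
$$
This fails for $m>C_\alpha/\tau^2$, where $C_\alpha=64\Gamma^4(\alpha+1)^2$. ∎

## 5 Quadratic Certificates

The thresholds in Section 4 are not explicit. For quadratics, the boundary condition (L3) lets us reach the experimental value $\delta=1/250$.

Since $x^*$ is interior, a certificate of degree at most two has the form $\frac12(x-x^*)^\top M(x-x^*)$ with $M\succ0$. We place no bounds on the eigenvalues of $M$. Set
$$
x_i=\delta+(1-\delta)X_i,\qquad \rho=\frac{r-\delta}{1-\delta},\qquad \Lambda=\frac{1-\delta}{\delta}.
$$
The feasible set becomes $\{X\ge0,\ \sum_iX_i\le m\}$, and $\nabla L$ is a positive multiple of
$$
\pi=M(X-\rho\mathbf 1).
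$$

### 5.1 Burg and entropic geometries

**Theorem 3 (No quadratic certificate).** *Let $n\ge2$, $\ell\ge1$, $s\in\{0,1,2\}$, $m\ge2$, and $0<\delta\le1/250$. For $q\in\{0,1\}$, no quadratic polynomial satisfies (L1)–(L3).*

We test the decrease condition at a strategy whose first segment is steep and whose other segments are as flat as allowed. Lemma 5.1 shows that a quadratic certificate requires the gradient on some flat segment to be large relative to the gradient on the steep one. Lemma 5.2 bounds this ratio from above.

**Lemma 5.1 (A necessary gradient ratio).** *Let $q\in\{0,1\}$, $m\ge2$, $\delta\le1/250$, and $0<\mu\le5/8$. Assume that $\theta:=1-\mu(1+\alpha/m)>0$. Suppose that $v_1>0$ and $\max_kv_k\le Kv_1$ at $X=(m(1-\mu),0,\dots,0)$. If a quadratic certificate exists, then*
$$
K\ge62\,r\,\theta\,(1-\mu).
$$

*Proof.* Put $\lambda=1-1/m$ and $C=\sum_{k\ge2}M_{1k}$. At $X=(t,t',\dots,t')$, define $P(t,t')=\pi_1$ and $N(t,t')=-\sum_{k\ge2}\pi_k$. Both functions are affine and vanish at $(\rho,\rho)$, and
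$$
P=(t-\rho)M_{11}+(t'-\rho)C,\qquad \partial_tN=-C.
$$

*The face $X_1=0$.* Condition (L3) at $(0,1/\lambda)$ gives $C\le\lambda t_0M_{11}$, where $t_0=\rho/(1-\lambda\rho)$. Hence
$$
P(t,0)=(t-t_0)M_{11}+\kappa,\qquad \kappa=\rho(\lambda t_0M_{11}-C)\ge0.
$$
Let $\mu_0=1-t_0/m=(1-\rho)/(1-\lambda\rho)$, and note that $\mu_0\ge1-\rho$. Since $\rho/(1-\rho)\le\alpha$, we also have $1/\mu_0\le1+\alpha/m$. Thus $\mu\le(1-\theta)\mu_0$.

Write $t_1=m(1-\mu)>t_0$ and $P_*=P(m,0)=m\mu_0M_{11}+\kappa>0$. Then
$$
P(t_1,0)=m(\mu_0-\mu)M_{11}+\kappa\ge\theta P_*. \tag{9}
$$

*The face $\sum_iX_i=m$.* Let $t_2=m(1-\lambda\rho/2)$. The point $(t_2,\rho/2)$ lies on this face and is the midpoint of $(m,0)$ and $(\rho+m(1-\rho),\rho)$. At the second endpoint,
$$
P=m(1-\rho)M_{11}\le P_*,\qquad N=-m(1-\rho)C.
$$
Thus $P(t_2,\rho/2)\le P_*$. At the midpoint $x_1/x_2\le2t_2/\rho$, so (L3) gives $N(t_2,\rho/2)\le(2t_2/\rho)^{2-q}P_*$. Using $1-\rho+\mu\le2\mu_0$ and $C\le\lambda t_1M_{11}$, we obtain
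$$
N(t_1,0)=2N(t_2,\rho/2)+m(1-\rho+\mu)C
\le2\left[(2t_2/\rho)^{2-q}+\lambda t_1\right]P_*. \tag{10}
$$

*Decrease.* At $(t_1,0)$, condition (L3) gives $\pi_k\le0$ for $k\ge2$, so $v_k\pi_k\ge Kv_1\pi_k$. Also $\delta/x_1\le1/(\Lambda t_1)$. Condition (L2) therefore implies
$$
P(t_1,0)\le K(\Lambda t_1)^{q-2}N(t_1,0). \tag{11}
$$

We have $\Lambda\rho=r/\delta-1\ge248r\ge124$. It follows that $\Lambda t_1\ge1$ and $2t_2/(\Lambda\rho t_1)\le1$, so the bound obtained from (9)–(11) is weakest for $q=1$. In both geometries,
$$
\theta\le\frac{2K}{\Lambda}\left[\frac{2-\lambda\rho}{\rho(1-\mu)}+\lambda\right]
\le\frac{4K}{\Lambda\rho(1-\mu)}
\le\frac{K}{62\,r(1-\mu)}.\qquad∎
$$

**Lemma 5.2 (The test strategy).** *Under the assumptions of Theorem 3, there is $\mu\in(0,5/(4\nu)]$ with the following properties.*

*(i) At $X=(m(1-\mu),0,\dots,0)$, we have $v_1>0$ and $\max_kv_k\le3.7(1-1/\nu)\,v_1$.*

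*(ii) The number $\theta=1-\mu(1+\alpha/m)$ is at least $1/8$. It is at least $1/6$ if $\nu=2$.*

The proof is in Section S1.

*Proof of Theorem 3.* Apply Lemma 5.1 with this $\mu$ and $K=3.7(1-1/\nu)$. Since $\alpha$ is an integer with $\alpha\ge\nu/2$, the following bounds hold.

| Case | $r\ge$ | $\theta\ge$ | $1-\mu\ge$ | $62r\theta(1-\mu)>$ | $K\le$ |
|---|---|---|---|---|---|
| $\nu=2$ | $1/2$ | $1/6$ | $3/8$ | $1.93$ | $1.85$ |
| $\nu=3,4$ | $2/3$ | $1/8$ | $7/12$ | $3.01$ | $2.78$ |
| $\nu\ge5$ | $3/4$ | $1/8$ | $3/4$ | $4.35$ | $3.70$ |

In each case the necessary inequality fails. ∎

*Remark 5.1 (A direct check).* Take $(n,\ell,s)=(2,1,0)$, $m=2$, $q=1$, and $\delta=1/250$, for which HB report a quadratic candidate. Normalize $M_{11}=1$. Condition (L2) at $x=(1,\delta)$ reads
$$
368\le364.07\,M_{12}+0.978112\,M_{22}.
$$
Condition (L3) at $(\delta,3/2)$ and $(7/4,1/4)$ gives $M_{12}\le0.496$ and $M_{22}\le35-2M_{12}$. The right-hand side is then less than $215$.

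### 5.2 Euclidean geometry

**Theorem 4 (Euclidean quadratic certificates).** *For $q=2$, no quadratic polynomial satisfies (L1)–(L3) in either of the following cases.*

*(i) The game is arbitrary, $m\ge3\alpha+2$, and $\delta$ is below a threshold depending on $(n,\ell,s,m)$.*

*(ii) $(n,\ell,s)=(2,1,0)$, $m\in\{4,5\}$, and $\delta=1/250$.*

*Proof.* Let $\sigma=M\mathbf 1$ and $S_j=\sigma_1+\dots+\sigma_j$. Condition (L3) at the vertices $X=me_k$ gives
$$
M_{ik}\le\frac{\rho}{m}\sigma_i\quad(i\ne k),\qquad \sigma_k\ge\frac{\rho}{m}S_m\ge0. \tag{12}
$$
Section S2 derives (ii) from (12) and two evaluations of the gradient.

For (i), suppose that certificates exist along a sequence $\delta\to0$. After normalization, a subsequence of their matrices converges to some $M\succeq0$ with $M\ne0$. The limit satisfies (6), (L3) with $\delta=0$, and (12) with $\rho=r$.

For $j\ge2$, consider the point whose first $j-1$ coordinates are one and whose remaining coordinates are zero. At this point,
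$$
\pi_i=(1-r)\sigma_i-\sum_{k\ge j}M_{ik}\quad(i<j),\qquad
\pi_j=\sum_{i<j}M_{ij}-r\sigma_j\le0.
$$
With $\phi_j=B_j/A_j\in(0,1)$, inequality (6) reads
$$
\sum_{i<j}\pi_i+\phi_j\pi_j\le0. \tag{13}
$$

Suppose that $S_m=0$. Then (12) shows that $\sigma=0$ and that all off-diagonal entries of $M$ are nonpositive. Inequality (13) becomes
$$
\sum_{i<j}\Big[(1-\phi_j)M_{ij}+\sum_{k>j}M_{ik}\Big]\ge0.
$$
All off-diagonal entries must vanish, and then $\sigma=0$ gives $M=0$. Hence $S_m>0$.

Since $\pi_j\le0$, we may replace $\phi_j$ by one in (13). For $j=m$ this gives $S_{m-1}\le rS_m$. For $j=m-1$, together with (12), it gives $\sigma_{m-1}\ge(1/\alpha-1/m)S_{m-2}$. Using (12) once more,
$$
rS_m\ge S_{m-1}\ge\Big(1+\frac1\alpha-\frac1m\Big)\Big(1-\frac2m\Big)rS_m
=\Big(1+\frac{m-2-3\alpha}{\alpha m}+\frac2{m^2}\Big)rS_m.
$$
This is impossible for $m\ge3\alpha+2$. ∎

### 5.3 Consequences for the experimental design

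The table compares Theorems 3 and 4(ii) with the outcomes in Section 5.3 and Table S2 of HB.

| Group | Systems | Reported quadratic | Proved to have no quadratic certificate |
|---|---|---|---|
| Burg | 81 | 47 | all 81, including these 47 |
| Entropic | 81 | 77 | all 81, including these 77 |
| Euclidean | 81 | 81 | 1 |
| Probes with $m=5$ | 3 | 3 | 3 |

Thus 125 of the 243 solver-feasible programs in the main design, and all three probes, are infeasible in exact arithmetic. At Lyapunov degree two, neither higher multiplier degrees nor a smaller $\tau$ or decrease rate can repair them.

These statements concern the program as printed in HB. We have not examined its implementation and do not identify the cause of the solver reports. The 38 candidates of higher degree and the other 80 Euclidean candidates are not decided here.

## 6 Discussion and Conclusion

Nearly flat pricing segments limit polynomial certification independently of solver capacity. Under Burg and entropic learning with small $\delta$, the degree must grow at least linearly with the number of segments, and at any fixed degree the polynomial must couple at least half of the slopes. At the experimental bound, quadratic certificates in these geometries already fail with two segments. The proofs locate the cause in the vanishing of the inverse metric at zero slope.

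The results have three main limitations. First, the thresholds in Theorems 1, 2, and 4(i) come from compactness. We do not show that the degree is unbounded as $m\to\infty$ at fixed $\delta$. Second, for Euclidean learning we exclude only quadratics and the normalized form (3), so the degree needed by general polynomials remains open. Third, we prove no matching upper bound and make no claim that the dynamics are unstable.

The limiting arguments use regularity of $L$ at zero slope. They leave room for Lyapunov functions containing $\log x_i$ or $1/x_i$, which are natural next candidates for a certification method that scales with $m$.

# Supplement

## S1 Proof of Lemma 5.2

Put $b=1/m$ and
$$
I_0=\int_b^1u^{\nu-2}\,du,\qquad I_1=\int_b^1u^{\nu-2}(1-u)\,du,\qquad
\mu=\frac{5I_1}{4I_0},\qquad Y=1-\mu.
$$
The ratio $I_1/I_0$ is a weighted mean of $1-u$. It is at most its value $1/\nu$ for $b=0$. It is also at most $(1-b)/2$, because the weight is nondecreasing. Hence $\mu\le5/(4\nu)\le5/8$ and $Y>b$. Since $s\le2$, we have $\alpha\le\nu+1$.

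### S1.1 The gradient ratio

**The two parts of the strategy.** On $(b,1)$ we have $y=Y+\delta(u-Y)$, and (1) becomes
$$
g=u^{\nu-2}(u-Y)\,\omega(u)-u^{\nu-1}y^s,\qquad
\omega(u)=a\Lambda y^s+s(1-\delta)\,u\,y^{s-1}.
$$
The function $\omega$ is nondecreasing, and $\omega(Y)\ge a\Lambda Y^s$. Since $y(1)/Y\le1+1/150$, we have $y^s\le1.014\,Y^s$ on all of $[0,1]$. With $s/y(1)\le16/3$ and $a\Lambda\ge249$, it follows that $\omega(1)\le1.04\,a\Lambda Y^s$.

On $(0,b)$ we have $y=x_1u$ with $x_1>1$. Therefore
$$
g=u^{\nu-1}y^s\big[\alpha(1/x_1-1)-1\big],\qquad -(\alpha+1)u^{\nu-1}y^s\le g\le0.
$$

**Upper bound.** The function $g$ can be positive only on $(Y,1)$. Each $v_k$ is an average of $T$, so
$$
v_k\le\omega(1)\,\mu^2/2\le0.52\,a\Lambda Y^s\mu^2. \tag{S1}
$$

**Lower bound.** Since $g\le0$ on $(0,b)$, we have $v_1\ge T(0)$. Moreover, $(u-Y)\omega(u)\ge(u-Y)\omega(Y)$ on $(b,1)$, and
$$
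\int_b^1u^{\nu-2}(u-Y)\,du=\mu I_0-I_1=I_1/4.
$$
Consequently,
$$
v_1\ge Y^s\left[\frac{a\Lambda I_1}{4}-1.014\,\frac{1+\alpha b^\nu}{\nu}\right].
$$
Let $\eta=(\nu+1)2^{-\nu}$. Because $b\le1/2$, we have $\alpha b^\nu\le\eta$ and $I_1\ge(1-\eta)/(\nu(\nu-1))$. The ratio of the second term in the bracket to the first is thus at most
$$
\frac{4.056}{249}\cdot\frac{\nu-1}{a}\cdot\frac{1+\eta}{1-\eta}.
$$
The product of the last two factors equals $7$ for $\nu=2$. It is at most $6$ for $\nu\ge3$, since then $\eta\le1/2$. The ratio is therefore below $0.12$, and
$$
v_1\ge0.22\,a\Lambda Y^sI_1>0. \tag{S2}
$$

**Comparison.** Inequalities (S1) and (S2) give $v_k/v_1\le3.7\,I_1/I_0^2$. As a function of $b\in[0,1]$, the difference $(1-1/\nu)I_0^2-I_1$ vanishes at both endpoints and has derivative
$$
b^{\nu-2}(1-b)\Big[1-\frac2\nu\big(1+b+\dots+b^{\nu-2}\big)\Big].
$$
The bracket is nonincreasing, so the difference is nonnegative. Hence $I_1/I_0^2\le1-1/\nu$, which proves (i).

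### S1.2 The bound on $\theta$

Let $G=(I_1/I_0)\big(1+(\nu+1)b\big)$, so that $\theta\ge1-\frac54G$. It suffices to show that $G\le7/10$, and that $G\le2/3$ when $\nu=2$. Either $b=1/2$ or $b\le1/3$.

- For $\nu=2$, we have $G=(1-b)(1+3b)/2\le2/3$.
- For $\nu=3$, we have $G=\dfrac23-\dfrac{(1-2b)(1-b-4b^2)}{3(1+b)}\le\dfrac23$.
- For $\nu\ge4$ and $b\le1/3$, we have $G\le(\nu+4)/(3\nu)\le2/3$.
- For $\nu\ge8$ and $b=1/2$, we have $G\le(\nu+3)/(2\nu)\le11/16$.
- For $\nu=4,5,6,7$ and $b=1/2$, the exact value $G=\dfrac{(\nu+3)(2^\nu-\nu-1)}{2\nu(2^\nu-2)}$ equals $\frac{11}{16},\frac{52}{75},\frac{171}{248},\frac{100}{147}$, respectively. All four are below $7/10$.

This proves (ii). ∎

## S2 Proof of Theorem 4(ii)

Here $r=1/2$, $\rho=124/249$, and $g=(u-y)/y'-u$. Integration in (2) gives
$$
m^2v_i=\frac{\gamma_i}{2}+\frac1{12}\Big(\frac1{x_i}-2\Big)+\sum_{j>i}\gamma_j,\qquad
\gamma_j=\frac{j-\frac12-\sum_{i<j}x_i}{x_j}-j.
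$$
For each $m$ we use two feasible points. The following values of $w=6m^2v$ are exact.

| $m$ | $x$ | $w$ |
|---|---|---|
| 4 | $(1,1,1,\delta)$ | $(700,\ 706,\ 718,\ 487)$ |
| 4 | $(1,1,\delta,\frac14)$ | $(732.904,\ 738.904,\ 501.904,\ 6.952)$ |
| 5 | $(1,1,1,1,\delta)$ | $(673,\ 679,\ 691,\ 709,\ 484)$ |
| 5 | $(1,1,1,\delta,\frac14)$ | $(705.904,\ 711.904,\ 723.904,\ 492.904,\ 3.952)$ |

Symmetry of $M$ gives the identity
$$
w^\top M(x-x^*)=\sum_i\sigma_i\,w_i\big(x_i-\tfrac12\big)-\sum_{i<k}M_{ik}(w_i-w_k)(x_i-x_k).
$$
Let $c_i$ and $\Delta_{ik}$ be the sums of $w_i(x_i-\frac12)$ and of $(w_i-w_k)(x_i-x_k)$ over the two points. All $\Delta_{ik}$ are nonnegative. Indeed, a negative summand occurs only for $(i,k)=(m-1,m)$, where the total exceeds $103$ for both values of $m$.

By (12), $M_{ik}\le\sigma_i/(2m)$. Adding (L2) at the two points therefore gives
$$
0\ge\sum_if_i\sigma_i,\qquad f_i=c_i-\frac1{2m}\sum_{k>i}\Delta_{ik}. \tag{S3}
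$$
From the table, $f\ge\hat f$ componentwise, where
$$
\hat f=(593,\ 597,\ 96,\ -244)\quad(m=4),\qquad
\hat f=(596,\ 601,\ 609,\ 99,\ -242)\quad(m=5).
$$
In both cases the entries of $\hat f$ have mean at least $260$ and minimum at least $-244$.

By (12), the numbers $\sigma_i-\rho S_m/m$ are nonnegative and sum to $(1-\rho)S_m$. Also $S_m=\mathbf 1^\top M\mathbf 1>0$. Hence
$$
\sum_if_i\sigma_i\ge\sum_i\hat f_i\sigma_i\ge\frac{124\cdot260-125\cdot244}{249}\,S_m>0,
$$
which contradicts (S3). ∎
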